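# Exactly Optimal Multi-Bidder Auctions through Rigidity: Affine Maximizers on Open Sets of Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Revenue-optimal dominant-strategy auctions for several bidders and several items are known exactly only for a few special priors. We identify the optimal auction on open sets of continuous priors, with arbitrarily many bidders and items and with combinatorial valuations. One bidder, the entrant, has widely dispersed values. The other bidders have private multi-dimensional values that the seller knows up to a small error. If the best menu for the entrant is deterministic and nondegenerate, then an affine maximizer is exactly optimal among all randomized, dominant-strategy incentive compatible, individually rational auctions. The optimal allocation rule is unique, and its parameters solve a finite-dimensional concave program. We verify the hypothesis for unit-demand, combinatorial and two-item additive entrants. The proof rests on a quantitative, local analogue of Roberts' theorem for randomized auctions.

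## 1 Introduction

Myerson (1981) showed how to sell one item optimally. With several items, most exact results concern a single bidder (Manelli and Vincent, 2006; Pavlov, 2011; Daskalakis et al., 2017; Giannakopoulos and Koutsoupias, 2018). With several bidders, dominant-strategy incentive compatibility (DSIC) requires a menu for each bidder at every profile of rival bids, and all these menus must fit together.

Dütting et al. (2017) attack the problem with two neural architectures. RochetNet learns single-bidder menus that can sometimes be proved optimal. RegretNet learns approximately DSIC multi-bidder auctions, which they compare with the affine maximizers of Sandholm and Likhodedov (2015). They name combinatorial auctions as a principal open domain. Their work raises two questions. Does a solved single-bidder problem yield a solved multi-bidder problem? And when is the restriction to affine maximizers without loss?

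Okada and Mikami (2026) recently proved that an affine maximizer is optimal for two additive bidders, two items, and values uniform on $[c,c+1]$ with $c$ large. That result concerns one family of priors in the smallest market.

### 1.1 Our Contribution

We study an *entrant*, about whom the seller is quite uncertain, competing with *incumbents*, whose valuations she knows up to an error of size $\varepsilon$. Every bidder has a continuous, full-dimensional type. At $\varepsilon=0$ this is a single-bidder problem with opportunity costs.

Theorem 2.1 shows that every nondegenerate deterministic solution of that problem lifts to an exact solution of the multi-bidder problem. For all small $\varepsilon>0$, an affine maximizer is optimal among all randomized DSIC auctions, with no error term. The conclusion survives every sufficiently small smooth perturbation of the densities. The incumbents' priors need no monotone hazard rate, and no ironing occurs.

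Theorem 4.1 verifies the hypothesis in three settings. One has general combinatorial valuations, and includes instances with any number $n\ge2$ of bidders and any number $m\ge 2(n-1)$ of items. There, every bundle is sold to the entrant with positive probability.

We know of no earlier exact solution in which several bidders have continuous multi-dimensional types, the items are divided among them, and the solution persists on an open set of densities.

### 1.2 Discussion

The seller would like to adjust the entrant's prices to the incumbents' virtual values, which are nonlinear in their bids. This would gain order $\varepsilon^2$. But each incumbent's allocation must be a gradient in his own bid. We show that any adjustment other than an affine-maximizer one violates this requirement, unless the seller withholds or misallocates items at a cost that outweighs the gain.

The result has limits. The threshold on $\varepsilon$ is not explicit, and the market is asymmetric. The result therefore does not contain that of Okada and Mikami, and it does not settle the benchmark with i.i.d. $U[0,1]$ values.

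An incumbent's private information is a scalar shock times a taste vector, and the shock has positive density at zero. This keeps virtual values bounded. Some such condition is needed, since otherwise the seller profits from excluding the lowest types (Armstrong, 1996).

### 1.3 Further Related Work

Yao (2017) and Liu et al. (2026) find optimal DSIC auctions for two-point distributions. Yin (2026) solves the Bayesian problem for uniform values and finds the leading DSIC gain from bundling with many bidders. Wang et al. (2024) and Jiang et al. (2026) give numerical lower and upper bounds on DSIC revenue. Jehiel et al. (2007) and Curry et al. (2022) optimize within classes of affine maximizers.

Roberts (1979), Lavi et al. (2003) and Dobzinski and Sundararajan (2008) characterize deterministic mechanisms as affine maximizers, under assumptions on the domain or the allocation rule. We must allow lotteries, unsold items and bounded domains, so we prove an inequality in place of a characterization.

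Several ingredients come from earlier work:

- Our certificates strengthen the single-bidder duals of Daskalakis et al. (2017) and Giannakopoulos and Koutsoupias (2018). The certificate for Settings A and B adapts one of Haghpanah and Hartline (2015).
- Liu et al. (2026) also play a stability bound against a small perturbation, for finite type spaces.
- Our condition on triangles parallels the indecomposability criterion of Shephard (1963).
- We reprove a weighted Poincaré inequality of the kind due to Boas and Straube (1988), and use the standard Whitney–Boman chaining argument.

### 1.4 Organization

Section 2 gives the model and the main theorem. Section 3 derives the theorem from four lemmas. Section 4 applies it, and Section 5 concludes. The remaining proofs are in the appendix.

## 2 Auction Design with an Entrant and Incumbents

### 2.1 Preliminaries

There are $n\ge2$ bidders with independent types, and $m$ items. Let $\Omega$ be the finite set of feasible allocations. Items may remain unsold.

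Bidder $i$ with type $\theta_i\in\mathbb R^{d_i}$ has value $\theta_i\cdot x_i^\omega$ for $\omega\in\Omega$, where $x_i^\omega\in\{0,1\}^{d_i}$. For an additive bidder, $x_i^\omega$ indicates the items received. The same holds for a unit-demand bidder, who receives at most one item. For a combinatorial bidder, $d_i=2^m-1$, and $x_i^\omega$ is the unit vector of the bundle received, or zero for the empty bundle. For a lottery $y$ on $\Omega$, put $x_i(y)=\sum_\omega y_\omega x_i^\omega$.

An *auction* measurably assigns a lottery and expected payments to each profile of reports. Utilities are quasilinear, in expectation over the lottery. An auction is *DSIC* if truthful reporting is optimal at every profile of other reports. It is *individually rational* (IR) if truthful utility is always nonnegative. Under DSIC, a bidder's utility is convex and Lipschitz in his type, and $x_i(y)$ is a subgradient (Rochet, 1987).

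Bidder 1 is the **entrant**. We write $v=\theta_1$, $d=d_1$ and $x^\omega=x_1^\omega$. The type $v$ has a positive $C^1$ density $f$ on a compact convex set $V\subset\mathbb R^d$ with nonempty interior.

Each bidder $i\ge2$ is an **incumbent**, with type
$$\theta_i=\bar\theta_i+\varepsilon w_i,\qquad w_i=t_ig_i .$$
Here $\bar\theta_i$ is known and $t_i\in[0,1]$. The vector $g_i$ lies in a fixed compact convex subset $G_i$ of the unit simplex, with nonempty relative interior. The pair $(t_i,g_i)$ has a positive Lipschitz density $h_i$. Write $w=(w_2,\dots,w_n)$ and let $W$ be its support. Sums over $i$ run over the incumbents.

An **affine maximizer** has a range $O\subseteq\Omega$, weights $\lambda_i>0$ and constants $\mu_o$. It selects an outcome attaining
$$S(\theta)=\max_{o\in O}\Big\{v\cdot x^o+\sum_i\lambda_i\,\theta_i\cdot x_i^o+\mu_o\Big\}.$$
Our ranges contain an outcome $0$ that gives the entrant nothing. Payments are chosen so that the entrant's utility is $S(\theta)$ minus the score of outcome $0$, and incumbent $i$'s utility is $[S(\theta)-S(\bar\theta_i,\theta_{-i})]/\lambda_i$. These are weighted Groves payments, so the auction is DSIC. It is IR because $w_i\ge0$.

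### 2.2 Stable Menus

A *menu* is a set $O\subseteq\Omega$ containing such an outcome $0$, with negated prices $b=(b_o)_{o\ne0}$ and $b_0=0$. Option $o$ has *score* $v\cdot x^o+b_o$. We use the following notation.

- $u_b(v)$ is the best score, and $J_b(v)$ is the set of options attaining it.
- $o_b(v)$ is a measurable selection from $J_b(v)$.
- $\operatorname{gap}_b(v)$ is the best score minus the second best.
- $K_o(b)=\{v\in V:o\in J_b(v)\}$ is the *cell* of $o$.

Fix a reference density $f^\circ$, reference incumbent values $\theta^\circ=(\theta_i^\circ)$, and a menu $(O,b^\circ)$. Write $J=J_{b^\circ}$ and $\operatorname{gap}=\operatorname{gap}_{b^\circ}$. A pair $\{o,o'\}$ is an *edge* if it equals $J(v)$ at some interior point of $V$. The edge is *$i$-active* if $x_i^o\ne x_i^{o'}$.

**Definition 2.1.** The menu is *stable* for $(f^\circ,\theta^\circ)$ if three conditions hold.

**(M1) General position.** Every option belongs to some $J(v)$. For each $v\in V$, the vectors $(x^o)_{o\in J(v)}$ are affinely independent, and $J(v)\subseteq J(q)$ for some interior point $q$. There are matrices $A_i$ with $x_i^o=x_i^0-A_ix^o$ for all $o\in O$.

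**(M2) A strict certificate.** There are a Lipschitz map $\phi:V\to\mathbb R^d$ and $\kappa_0>0$ with the following properties, where $\Psi_\omega(v)=\phi(v)\cdot x^\omega+\sum_i\theta_i^\circ\cdot x_i^\omega$.

- (a) We have $(v-\phi)\cdot\nu=0$ a.e. on $\partial V$, where $\nu$ is the outer normal. The function $\sigma=f^\circ+\operatorname{div}(f^\circ(v-\phi))$ is a.e. nonnegative, and vanishes a.e. outside $K_0(b^\circ)$.
- (b) $\Psi_o(v)-\Psi_{o'}(v)\ge\kappa_0\operatorname{gap}(v)$ whenever $o\in J(v)$ and $o'\in O\setminus\{o\}$.
- (c) Every maximizer of $\Psi_\omega(v)$ over $\Omega$ lies in $O$. If $v\in\partial V$, it lies in $J(v)$.

**(M3) Linked triangles.** For each incumbent $i$, the $i$-active edges form a connected graph on $O$ that contains a triangle. Any two of these edges are joined by a chain of triangles of this graph, in which consecutive triangles share an edge.

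Condition (M2) says that $\phi$ is a virtual value proving the menu optimal at $\varepsilon=0$, with strict slack. The matrices $A_i$ exist automatically for unit-demand and combinatorial entrants. Condition (M3) fails for a single item, as it must in view of Myerson's nonlinear solution.

### 2.3 The Main Theorem

**Theorem 2.1.** *Let $(O,b^\circ)$ be stable for $(f^\circ,\theta^\circ)$, and fix $\Lambda\ge1$. There are $\eta_0>0$ and $C$ with the following property. Suppose that*
$$\varepsilon>0,\qquad \|f-f^\circ\|_{C^1}+|\bar\theta-\theta^\circ|+\varepsilon\le\eta_0,$$
*and that each $h_i$ is $\Lambda$-Lipschitz with values in $[1/\Lambda,\Lambda]$.*

*Then an affine maximizer with range $O$ maximizes expected revenue among all randomized DSIC and IR auctions. Its parameters are given by the unique solution of the concave program (3).*

*If a DSIC and IR auction earns $\Delta$ less than the optimum, its allocation differs from that of this affine maximizer with probability at most $C\sqrt\Delta$. In particular, the optimal allocation rule is unique almost everywhere.*

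## 3 The Optimal Auction

Throughout, $C$ and $\kappa$ denote large and small positive constants. They depend only on the reference data, the sets $G_i$ and $\Lambda$.

### 3.1 The Incumbents' Virtual Values

Define
$$\psi_i(tg)=\Big(t-\frac{\int_t^1h_i(s,g)\,ds}{h_i(t,g)}\Big)g,\qquad z_i(w_i)=\bar\theta_i+\varepsilon\psi_i(w_i).$$
Then $|\psi_i|\le C$ and $|\nabla\psi_i|\le C/t_i$. For any Lipschitz $U$, integration by parts in $t$ gives
$$\mathbf E[\psi_i\cdot\nabla U(w_i)]=\mathbf E[w_i\cdot\nabla U(w_i)-U(w_i)]+U(0).\tag{1}$$

An *entrant mechanism* is a measurable lottery $y(v)$ together with a convex Lipschitz function $u\ge0$ such that $\nabla u=x_1(y)$ a.e. For $z=(z_i)$, put
$$Q_z(u,y)=\int_V\Big[v\cdot\nabla u-u+\sum_iz_i\cdot x_i(y)\Big]f\,dv,\qquad \Pi(b,z)=Q_z(u_b,o_b).$$

Fixing $w$ in a DSIC and IR auction gives an entrant mechanism $(u^w,y^w)$. Apply (1) to each incumbent's utility divided by $\varepsilon$. Since IR gives $U(0)\ge0$,
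$$\mathit{rev}\le\mathbf E\,Q_{z(w)}(u^w,y^w).\tag{2}$$
Equality holds for the affine maximizers of Section 2.1.

### 3.2 Stability of the Entrant's Menu

For each $o\in O$, fix a closed ball $B_o$ in the interior of $V$ on which $J(v)=\{o\}$. Given an entrant mechanism and a vector $b$, let $D=u-u_b$, and let $\bar D_o$ be the average of $D$ over $B_o$. Define the *displacement* $\delta$ and the *misallocation* $L$ by
$$\delta_o=\bar D_o-\bar D_0,\qquad L=\int_V\Big[\operatorname{gap}_b(v)\,(1-y_{o_b(v)})+\sum_{\omega\notin O}y_\omega\Big]dv.$$

**Lemma 3.1.** *The following hold for all $(b,z,f)$ in a neighborhood of $(b^\circ,\theta^\circ,f^\circ)$.*

*(i) $\Pi$ is affine in $z$ and uniformly strongly concave in $b$. Its gradient $\nabla_b\Pi$ exists, is Lipschitz in $(b,z,f)$, and vanishes at $(b^\circ,\theta^\circ,f^\circ)$.*

*(ii) Every entrant mechanism satisfies $\sum_o\int_{K_o(b)}|D-\bar D_o|\le CL$.*

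*(iii) Every entrant mechanism satisfies $Q_z(u,y)\le\Pi(b,z)+\nabla_b\Pi(b,z)\cdot\delta-\kappa L$.*

The proof is in Appendix A.1. Part (iii) says that an arbitrary mechanism can improve on a nearby menu only through its displacement.

### 3.3 The Best Affine Maximizer

Let $(X_iw_i)_o=(x_i^o-x_i^0)\cdot w_i$ and $\hat w_i=w_i-\mathbf Ew_i$. Let $\mathcal A$ be the linear space of functions
$$b(w)=\beta+\sum_i\alpha_iX_i\hat w_i,\qquad \beta\in\mathbb R^{O\setminus\{0\}},\ \alpha_i\in\mathbb R .$$
If every $\alpha_i>0$, choosing $o_{b(w)}(v)$ is an affine maximizer with weights $\lambda_i=\alpha_i/\varepsilon$. Consider the program
$$\max_{\beta,\alpha}\ R(\beta,\alpha)=\mathbf E\,\Pi(b(w),z(w)).\tag{3}$$
It is taken over a fixed box centered at $(b^\circ,0)$, small enough for Lemma 3.1 to apply at every $w$.

**Lemma 3.2.** *For small $\eta_0$, the function $R$ is strongly concave. Its maximizer lies within $C\eta_0$ of $(b^\circ,0)$ and has $\alpha_i>0$ for every $i$.*

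The proof is in Appendix A.2. From now on, $b(w)$ denotes this maximizer. Put $a(w)=\nabla_b\Pi(b(w),z(w))$. The maximizer is interior, so
$$\mathbf E[a(w)\cdot P(w)]=0\qquad\text{for all }P\in\mathcal A.\tag{4}$$

### 3.4 Rigidity

Take any DSIC and IR auction. Let $\delta(w)$ and $L(w)$ be the displacement and misallocation of $(u^w,y^w)$ relative to $b(w)$. Both are bounded and measurable. For an oriented edge $e=(o,o')$, write $\delta_e=\delta_o-\delta_{o'}$ and $n_{i,e}=x_i^o-x_i^{o'}$.

**Lemma 3.3.** *There are measurable fields $r_{i,e}$ with $|r_{i,e}(w)|\le CL(w)$ such that, as distributions on the interior of $W$,*
$$\operatorname{curl}_{w_i}\big(n_{i,e}\,\delta_e+r_{i,e}\big)=0\qquad\text{for all } i \text{ and } e.\tag{5}$$

When $r=0$, the solutions of (5) are exactly the functions in $\mathcal A$. The next lemma makes this quantitative. Write $\operatorname{dist}(w)$ for the distance from $w$ to $\partial W$.

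**Lemma 3.4.** *Let $\delta$ and $r$ be bounded and satisfy (5). If $a$ is locally Lipschitz in the interior of $W$ and satisfies (4), then*
$$|\mathbf E[a\cdot\delta]|\le C\,\big\||a|+\operatorname{dist}\cdot|\nabla a|\big\|_\infty\ \mathbf E|r| .$$

The proofs are in Appendices A.3 and A.4.

### 3.5 Proof of Theorem 2.1

Let $\mathit{rev}^*$ be the revenue of the affine maximizer from Lemma 3.2. By (2) and Lemma 3.1(iii),
$$\mathit{rev}-\mathit{rev}^*\le\mathbf E[a\cdot\delta]-\kappa\,\mathbf EL .$$

Lemmas 3.1(i) and 3.2 give $|a|\le C\eta_0$ and $|\nabla a|\le C(|\alpha|+\varepsilon\sum_i1/t_i)$. Also $\operatorname{dist}(w)\le|w_i|\le t_i$. Hence $|a|+\operatorname{dist}\cdot|\nabla a|\le C\eta_0$.

Lemmas 3.3 and 3.4 now give $\mathbf E[a\cdot\delta]\le C\eta_0\,\mathbf EL$. For small $\eta_0$, therefore,
$$\mathit{rev}\le\mathit{rev}^*-\tfrac{\kappa}{2}\,\mathbf EL .$$
This proves optimality.

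For any $s>0$, the event $\operatorname{gap}_{b(w)}(v)\le s$ has probability at most $Cs$. The two allocations thus differ with probability at most $Cs+C\,\mathbf EL/s$. Since $\mathbf EL\le C\Delta$, minimizing over $s$ proves the last assertion. ∎

## 4 New Analytical Results

Consider the following reference settings.

**A.** The entrant is unit-demand, with i.i.d. $U[0,1]$ values for $m$ items. The incumbents are additive. The highest reference value for each item is $c\in(0,1)$, attained by exactly one incumbent. Each incumbent is highest on at least two items.

**B.** All bidders are combinatorial. For each set $S$ of items, a unique allocation of the items outside $S$ maximizes the incumbents' reference welfare. As $S$ varies, each incumbent receives at least three different bundles, counting the empty one.

Let $\operatorname{cost}(S)$ be the reference welfare lost by removing $S$. The entrant's value for $S\ne\emptyset$ is
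$$v_S=\operatorname{cost}(S)-c+\xi_S ,$$
where the $\xi_S$ are i.i.d. with distribution $F$. Either $F=U[0,1]$ and $c\in(0,1)$, or $F$ has any positive $C^1$ density on $[0,1]$ and $c<1$ is sufficiently close to $1$.

**C.** There are two items. The entrant is additive with i.i.d. $U[0,1]$ values. There is one additive incumbent, with reference values $(c,c)$ for some $c\in(0,1)$.

Setting B has instances whenever $m\ge2(n-1)$. Take additive reference valuations in which each item has a unique highest incumbent, and each incumbent is highest on at least two items. If all reference item values exceed $1$, every valuation is positive and monotone for small $\eta_0$.

**Theorem 4.1.** *Each of Settings A, B and C has a stable menu. In Setting B, it sells every bundle to the entrant with positive probability. Hence, around each of these settings, an affine maximizer is exactly optimal on the open set of priors described by Theorem 2.1.*

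The proof, in Appendix A.5, gives the certificates explicitly. The entrants in Settings A and C have the priors studied by Pavlov (2011) and by Manelli and Vincent (2006).

## 5 Conclusion

A strictly optimal deterministic menu for one bidder determines the form of the optimal auction when that bidder faces well-understood rivals. In such markets, a search over all randomized DSIC auctions reduces to a concave program with one price per option and one weight per incumbent. Any exactly DSIC and IR learned auction with nearly optimal revenue must be close to its solution.

Three questions remain. How large can $\varepsilon$ be? Do menus containing lotteries lift in the same way? And does a similar theorem hold when all bidders are equally uncertain?

## A Omitted Proofs

### A.1 Proof of Lemma 3.1

We use a small parameter $\eta>0$, and take $b$ close to $b^\circ$ in terms of $\eta$. The constants $C$ and $\kappa$ do not depend on $\eta$.

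**Step 1.** *There is a smooth map $T:V\to V$ with $\|T-\mathrm{id}\|_{C^1}\le C\eta$, $J(Tv)=J_b(v)$, and $\operatorname{gap}(Tv)\ge\kappa\operatorname{gap}_b(v)$.*

By compactness, there are $\gamma>0$ and finitely many open balls $N_k$, centered at points $p_k\in V$ and covering $V$, with the following property. On $N_k$, every option outside $J(p_k)$ trails the best reference score by at least $\gamma$. Let $(\chi_k)$ be a subordinate smooth partition of unity.

By (M1), choose interior points $q_k$ with $J(p_k)\subseteq J(q_k)$. By affine independence, choose vectors $\tau_k=O(|b-b^\circ|)$ such that $\tau_k\cdot x^o-(b_o-b_o^\circ)$ is constant on $J(p_k)$. Set
$$Tv=\sum_k\chi_k(v)\big[(1-\eta)(v+\tau_k)+\eta q_k\big].$$
When $|b-b^\circ|/\eta$ is small, $q_k+(1-\eta)\tau_k/\eta$ lies in $V$. Convexity then gives $Tv\in V$, and the $C^1$ bound is immediate.

Fix $v$, and call an option *close* if its reference score at $v$ trails the best by less than $\gamma$. Close options belong to $J(p_k)$ whenever $\chi_k(v)>0$. So, for two close options, the difference of reference scores at $Tv$ is exactly $1-\eta$ times the difference of $b$-scores at $v$. All other options trail by at least $\gamma/2$ in both rankings. This proves the step.

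Now define
$$\ell_\omega(v)=\max_{\omega'}\Psi_{\omega'}(Tv)-\Psi_\omega(Tv),\qquad \ell=\sum_\omega y_\omega\ell_\omega,\qquad \tilde L=\int_V\ell\,dv .$$
By (M2)(b,c), we have $\ell_o(v)=0$ for $o\in J_b(v)$, and $\ell_o(v)\ge\kappa\operatorname{gap}_b(v)$ for the other options. By (M2)(c) and compactness, $\ell_\omega\ge\kappa$ for $\omega\notin O$. Hence $L\le C\tilde L$.

**Step 2.** *Part (ii) holds.*

The cell $K=K_o(b)$ is convex and contains $B_o$. On $K$ we have $|\nabla D|\le C(1-y_o)$ and $\operatorname{dist}(v,\partial K)\le C\operatorname{gap}_b(v)$.

Draw $v$ and $q$ independently and uniformly from $K$ and $B_o$, and put $v_s=(1-s)v+sq$. The density of $v_s$ is at most $C$: condition on $q$ if $s\le1/2$, and on $v$ otherwise. Convexity gives $\operatorname{dist}(v_s,\partial K)\ge\kappa s$. Therefore
$$\mathbf E|D(v)-D(q)|\le C\int_0^1\mathbf E|\nabla D(v_s)|\,ds\le C\int_K|\nabla D|\operatorname{dist}(\cdot,\partial K)\le CL .$$
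Jensen's inequality gives (ii).

**Step 3.** *We have $\int_{\partial V}|D-\bar D_{o_b(v)}|\,dS\le C\tilde L$. Ties have zero volume in $V$ and zero area on $\partial V$. The set $\{J_b\ne J_{b'}\}$ has volume and boundary area at most $C|b-b'|$.*

Fix $p\in\partial V$ and an interior point $q$ with $J(p)\subseteq J(q)$. Put $\tau=q-p$. Then $\tau\cdot x^o$ is constant on $J(p)$.

By (M2)(c) and continuity, there is a neighborhood $N$ of $p$, independent of small $\eta$, on which $J_b\subseteq J(p)$ and $\ell_\omega\ge\kappa$ for all $\omega\notin J(p)$. Within $N$, it follows that $J_b$ is constant along lines in direction $\tau$, and that $|\tau\cdot\nabla D|\le C\ell$.

For $v\in\partial V$ near $p$, the point $v+\tau$ is at distance at least $\kappa$ inside $V$. Thus $\tau\cdot\nu(v)\le-\kappa$. For a small fixed $s_0$, the map $(v,s)\mapsto v+s\tau$, $0<s<s_0$, is injective into $N\cap V$, with Jacobian at least $\kappa$. Along almost every such segment,
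$$|D(v)-\bar D_{o_b(v)}|\le|D(v+s\tau)-\bar D_{o_b(v)}|+C\int_0^{s_0}\ell(v+s'\tau)\,ds' .$$

The same map bounds the area of a boundary set by a constant times the volume it sweeps. Ties lie in hyperplanes, and $\{J_b\ne J_{b'}\}$ lies in slabs of width $O(|b-b'|)$. This gives the last two assertions near $p$. Averaging the display over $s$, integrating over $v$, and using Step 2 gives the first. Finitely many such neighborhoods cover $\partial V$.

**Step 4.** *Part (iii) and the assertions about $\nabla_b\Pi$ hold.*

For a Lipschitz field $Y$, define a signed measure $[Y]$ on $V$ by $\int g\,d[Y]=\int Y\cdot\nabla g\,f\,dv$. It has volume density $-\operatorname{div}(fY)$, boundary density $fY\cdot\nu$, and total mass zero. Put
$$\Gamma(z)=\sum_iA_i^\top z_i,\qquad \mu_z=[v-\Gamma(z)]-f\,dv .$$
By (M1), $\Pi(b,z)=\sum_iz_i\cdot x_i^0+\int u_b\,d\mu_z$. By Step 3, $\partial\Pi/\partial b_o=\mu_z(K_o(b))$, and this is Lipschitz in $(b,z,f)$.

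The divergence theorem gives $\int\sigma=1$, so $\int\sigma\circ T\to1$ as $\eta\to0$. Let $\sigma_T$ be $\sigma\circ T$ normalized to have integral one. It is nonnegative and vanishes a.e. outside $K_0(b)$. Define $\pi$ by
$$\mu_z=[\phi\circ T-\Gamma(\theta^\circ)]-\sigma_T\,dv+\pi .$$
Explicitly,
$$\pi=[v-\phi\circ T]+[\Gamma(\theta^\circ)-\Gamma(z)]+(\sigma_T-f)\,dv ,$$
so $\pi$ has total mass zero.

Both densities of $\pi$ can be made uniformly as small as we wish, by choosing $\eta$ and then the neighborhood small. For the boundary density, use $(v-\phi)\cdot\nu=0$ and $|\phi\circ T-\phi|\le C\eta$. For the volume density, note that $T$ is bi-Lipschitz with $\nabla T=I+O(\eta)$, that $\nabla\phi$ is bounded, and that $\nabla f^\circ$ is uniformly continuous. The chain rule then shows that $f+\operatorname{div}(f(v-\phi\circ T))$ is uniformly close to $\sigma\circ T$.

On a common facet of $K_o(b)$ and $K_{o'}(b)$,
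$$(\phi\circ T-\Gamma(\theta^\circ))\cdot(x^o-x^{o'})=\Psi_o(Tv)-\Psi_{o'}(Tv)=0 .$$
By the divergence theorem, $[\phi\circ T-\Gamma(\theta^\circ)]$ therefore gives each cell mass zero. Hence $\pi(K_o(b))=\partial\Pi/\partial b_o$ for $o\ne0$. Letting $\eta\to0$ at the reference data shows that $\nabla_b\Pi$ vanishes there.

Write $x_i(y)=x_i^0-A_i\nabla u+e_i(y)$. By (M1), $|e_i(y)|\le C\sum_{\omega\notin O}y_\omega$. The definition of $\ell$ gives
$$-\ell=(\phi\circ T-\Gamma(\theta^\circ))\cdot\nabla D+\sum_i\theta_i^\circ\cdot e_i(y).$$
Consequently,
$$Q_z(u,y)-\Pi(b,z)=-\int\ell f+\int\sum_i(z_i-\theta_i^\circ)\cdot e_i(y)\,f-\int D\,\sigma_T+\int D\,d\pi .$$

The first term is at most $-\kappa\tilde L$. The second is at most $C|z-\theta^\circ|\tilde L$. The third is nonpositive, since $D=u\ge0$ on $K_0(b)$. By Steps 2 and 3, the fourth differs from $\sum_o\pi(K_o(b))\bar D_o=\nabla_b\Pi\cdot\delta$ by an arbitrarily small multiple of $\tilde L$. This proves (iii).

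**Step 5.** *$\Pi$ is strongly concave in $b$.*

The edges connect $O$, and $b_0=b_0'=0$. So along some edge, the price difference changes by at least $\kappa|b-b'|$ between $b$ and $b'$. Near the interior point defining that edge, its facet sweeps a slab of comparable width. Thus
$$\int_{\{o_b\ne o_{b'}\}}\operatorname{gap}_b\,dv\ge\kappa|b-b'|^2.\tag{6}$$
Apply (iii) to the menu $b'$. Its displacement is $b'-b$, and its misallocation is the integral in (6). This is strong concavity. ∎

### A.2 Proof of Lemma 3.2

The $\hat w_i$ are independent and centered, their covariance matrices are bounded below, and $X_i\ne0$. Hence
$$\mathbf E\Big|\beta+\sum_i\alpha_iX_i\hat w_i\Big|^2\ge\kappa(|\beta|^2+|\alpha|^2).$$
By Lemma 3.1(i), $R$ is strongly concave, and its gradient at $(b^\circ,0)$ is $O(\eta_0)$. The maximizer is therefore within $C\eta_0$ of that point.

By concavity, it remains to show that $\partial R/\partial\alpha_i>0$ whenever $\alpha_i=0$. In that case $b=b(w)$ does not depend on $w_i$. Condition on the other incumbents' types, and put
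$$\bar x_i(b)=\int x_i^{o_b(v)}f\,dv,\qquad U(q)=x_i^0\cdot q+\int u_{b+X_iq}\,f\,dv .$$
Then $\nabla U(q)=\bar x_i(b+X_iq)$. The function $\bar x_i$ is the coefficient of $z_i$ in $\Pi$, so it is $C^1$. Thus $U$ is convex, and $C^2$ near $0$.

Let $M=\nabla^2U(0)$. Inequality (6), with the two menus exchanged, gives
$$U(q)-U(0)-\nabla U(0)\cdot q\ge\kappa|X_iq|^2 .$$
So $M$ is positive semidefinite and nonzero.

In $\partial R/\partial\alpha_i=\mathbf E[\nabla_b\Pi\cdot X_i\hat w_i]$, the part of $\nabla_b\Pi$ that is independent of $w_i$ contributes zero. What remains is $\varepsilon\,\mathbf E[\psi_i^\top M\hat w_i]$. Applying (1) to linear functions gives $\mathbf E\psi_i=0$. Applying it to $q^\top Mq/2$ then gives
$$\frac{\partial R}{\partial\alpha_i}=\frac\varepsilon2\,\mathbf E[w_i^\top Mw_i]>0 .\qquad∎$$

### A.3 Proof of Lemma 3.3

Fix an edge $e=(o,o')$. Around its defining point, take a ball in the interior of $V$ where only $o$ and $o'$ can be best, for all $b$ near $b^\circ$.

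Choose a smooth $\chi\ge0$, supported in this ball, whose integral over the hyperplane separating the two cells equals $|x^o-x^{o'}|$ for all such $b$. A product of a tangential bump and a normal cutoff that is constant near the facet has this property. The divergence theorem gives
$$\int_{K_o(b)}\nabla\chi=-(x^o-x^{o'})=-\int_{K_{o'}(b)}\nabla\chi .$$

Define
$$Y(w)=\int\chi(v)\Big[x_i(y^w(v))-x_i^{o_{b(w)}(v)}\Big]dv .$$
Both auctions are DSIC. So, for fixed $w_{-i}$, the field $Y$ is a difference of subgradients of convex Lipschitz functions of $w_i$. Hence $\operatorname{curl}_{w_i}Y=0$.

On the other hand, (M1), integration by parts and Lemma 3.1(ii) give
$$Y=-A_i\int\chi\nabla D+O(L)=A_i\int D\,\nabla\chi+O(L)=-A_i(x^o-x^{o'})\,\delta_e+O(L).$$
Since $-A_i(x^o-x^{o'})=n_{i,e}$, we may take $r_{i,e}=Y-n_{i,e}\delta_e$. ∎

### A.4 Proof of Lemma 3.4

Let $\mathcal D\delta=(\operatorname{curl}_{w_i}(n_{i,e}\delta_e))_{i,e}$. This is a homogeneous first-order operator with constant coefficients.

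**Step 1.** *The polynomial solutions of $\mathcal D\delta=0$ are the functions in $\mathcal A$.*

Functions in $\mathcal A$ are clearly solutions. Conversely, on an $i$-active edge the equation says that $\nabla_{w_i}\delta_e=\alpha_{i,e}(w)\,n_{i,e}$ for a scalar function $\alpha_{i,e}$.

Around a triangle of $i$-active edges, both the $\delta_e$ and the $n_{i,e}$ sum to zero. The $n_{i,e}$ span a plane, because three distinct vertices of a cube are never collinear. So the three scalars agree. By (M3), all the $\alpha_{i,e}$ equal one function $\alpha_i$. By connectivity, $\nabla_{w_i}\delta_o=\alpha_i(w)(x_i^o-x_i^0)$ for every $o$.

Equality of mixed derivatives now gives, for all $i,j$ (possibly equal) and all edges $e$,
$$n_{i,e}\otimes\nabla_{w_j}\alpha_i=\nabla_{w_i}\alpha_j\otimes n_{j,e}.$$
If $\nabla_{w_j}\alpha_i\ne0$ at some point, then all the $n_{i,e}$ are parallel, which is false. Thus each $\alpha_i$ is constant, and $\delta\in\mathcal A$.

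In particular, no nonzero homogeneous quadratic is a solution. The linear map sending $\nabla^2\delta$ to $\nabla\mathcal D\delta$ is therefore injective and has a left inverse. With (5), this gives a homogeneous second-order operator $\mathcal E$ with constant coefficients such that, as distributions,
$$\nabla^2\delta=\mathcal Er.\tag{7}$$

**Step 2.** *Let $B$ be a ball of radius $s$ whose triple $3B$ lies in the interior of $W$. Let $E_B$ be the average of $|r|$ over $3B$. There is an affine function $P_B$ with $|\mathcal DP_B|\le CE_B/s$ such that, for all Lipschitz $g$ supported in $2B$,*
$$\Big|\int g\cdot(\delta-P_B)\Big|\le C\big(\|g\|_\infty+s\operatorname{Lip}g\big)\,|B|\,E_B.\tag{8}$$

Let $k$ be a smooth radial probability density supported in the unit ball. Write $w\,k(w)=-\nabla H(w)$, with $H$ smooth, radial and supported in the same ball. Let $k_t$ and $H_t$ be their mass-preserving dilations. Direct differentiation gives $\partial_tk_t=t\operatorname{tr}\nabla^2H_t$.

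Use (7) and move both derivatives onto $g*H_t$. Since $|\nabla^2(g*H_t)|\le C\operatorname{Lip}(g)/t$, we obtain
$$\Big|\int g\cdot(\delta*k_s-\delta)\Big|\le C\int_0^st\,\|\nabla^2(g*H_t)\|_\infty\,dt\int_{3B}|r|\le Cs\operatorname{Lip}(g)\,|B|\,E_B .$$

Let $P_B$ be the first-order Taylor polynomial of $\delta*k_s$ at the center of $B$. By (7), $|\nabla^2(\delta*k_s)|\le CE_B/s^2$ on $2B$. Hence $|\delta*k_s-P_B|\le CE_B$ there, which proves (8). Convolving (5) with $k_s$ gives the bound on $\mathcal DP_B$.

**Step 3.** *Chaining.*

Take a Whitney cover of the interior of $W$. Each ball $B$ has radius $s_B$ equal to one tenth of the distance from its center to $\partial W$. The balls $3B$ have bounded overlap, and there is a subordinate partition of unity with $|\nabla\chi_B|\le C/s_B$.

The density $\rho$ of $w$ is proportional to $\prod_ih_i(t_i,g_i)\,t_i^{1-d_i}$. We write $\rho(B)$ for the probability of $B$, and use two properties.

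First, $|\nabla\rho|\le C\rho/\operatorname{dist}$. So $\rho$ varies by a bounded factor on each $3B$.

Second, $\rho(KB\cap W)\le C_K\,\rho(B)$ for each fixed $K\ge1$. To see this, note that $t_i$ is comparable to $|w_i|$, and that for $s\le|w_i|$,
$$\int_{|q-w_i|\le Ks}|q|^{1-d_i}\,dq\le C_K\,s^{d_i}|w_i|^{1-d_i}.$$
Indeed, if $|w_i|\ge2Ks$, the integrand is comparable to $|w_i|^{1-d_i}$. Otherwise both sides are of order $s$. Multiplying over $i$ gives the claim.

If two balls $B,B'$ of the cover meet, their radii are comparable, and $2B\cap2B'$ contains a ball of comparable radius. Apply (8) for both $B$ and $B'$ to test functions supported there. Norms on the space of affine functions are equivalent, so
$$\sup_{KB}|P_B-P_{B'}|\le C_K(E_B+E_{B'}).$$

Fix a ball $B_*$ of the cover. Join any other ball $B'$ to it by a chain of distinct, consecutively overlapping balls along the segment between their centers. The function $\operatorname{dist}$ is concave on $W$. Hence there is a fixed $K$ such that $B'\subseteq KB$ for every ball $B$ of this chain. It follows that
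$$\sup_{B'}|P_{B'}-P_{B_*}|\le C\sum_{B:\,B'\subseteq KB}E_B .$$

Normalize so that $|a|+\operatorname{dist}\cdot|\nabla a|\le1$. Apply (8) with $g=\chi_{B'}\,a\,\rho$, and sum over $B'$:
$$|\mathbf E[a\cdot(\delta-P_{B_*})]|\le C\sum_BE_B\sum_{B'\subseteq KB}\rho(B')\le C\sum_BE_B\,\rho(B)\le C\,\mathbf E|r| .$$

Finally, $|\mathcal DP_{B_*}|\le C\,\mathbf E|r|$. By Step 1 and finite-dimensional linear algebra, $P_{B_*}$ is within $C\,\mathbf E|r|$ of an element of $\mathcal A$, uniformly on $W$. By (4), $|\mathbf E[a\cdot P_{B_*}]|\le C\,\mathbf E|r|$. ∎

### A.5 Proof of Theorem 4.1

**Settings A and B.** Index the entrant's coordinates by the $d$ nonempty bundles $S$ that he may receive. In Setting A these are the single items, $\operatorname{cost}(S)=c$, and $F$ is uniform. So $v_S=\operatorname{cost}(S)-c+\xi_S$ in both settings. Put
$$\varrho=F/F',\qquad q(t)=\frac{F(t)^{-d}-1}{d}.$$
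Choose $p\in(0,1)$ such that
$$c=p-\varrho(p)q(p),\qquad \kappa_0:=1-q(p)\max|\varrho'|>0 .$$
Since $q(1)=0$, this is possible for all $c<1$ close to $1$. For uniform $F$ it is possible for every $c\in(0,1)$, because then $c=p\,\kappa_0$.

Option $S$ has price $\operatorname{cost}(S)-c+p$, and gives the remaining items to the incumbents in the unique best way. Its score is $\xi_S-p$. Option $0$ allocates all items to the incumbents in the same manner.

Any nonempty set of options is exactly the tie set of some interior point. The vectors $x^o$ are zero and the unit vectors. So (M1) holds, and every pair of options is an edge.

The $i$-active edges form a complete multipartite graph with at least three parts. Two adjacent edges of such a graph either lie in one triangle, or lie in two triangles with a common edge. This gives (M3).

With $t=\max_S\xi_S$, define
$$\phi_S(v)=v_S-\varrho(\xi_S)\,q(\max\{t,p\}).$$
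This map is Lipschitz, and $\phi_S=v_S$ when $\xi_S\in\{0,1\}$. For $t>p$,
$$\sigma/f^\circ=1+d\,q(t)+\varrho(t)q'(t)=0 .$$
For $t<p$, we have $\sigma/f^\circ=1+d\,q(p)>0$. This proves (M2)(a).

Next,
$$\Psi_S-\Psi_0=\xi_S-\varrho(\xi_S)\,q(\max\{t,p\})-c .$$
For $0\le\bar q\le q(p)$, the function $\xi\mapsto\xi-\varrho(\xi)\bar q$ has slope at least $\kappa_0$. Its value at $p$ is at least $c$, with equality when $\bar q=q(p)$. So a best option exceeds any other option in $\Psi$ by at least $\kappa_0$ times their difference in score. An outcome outside the menu is strictly worse than the option giving the entrant the same bundle. This proves (M2)(b,c).

**Setting C.** For $a\in[1,3/2]$, put $r=\sqrt{a^2+(2-a)^2}$ and $\bar a=2-a+r$. Then $r<2<\bar a<3$, and
$$\bar a^2-\tfrac12(\bar a-a)^2=2\bar a.\tag{9}$$
Put $p=1-(1-c)a/3$ and $\tau=1-(1-c)\bar a/3$, so that $c<\tau<p<1$. The quantity $3/a+c/\tau$ exceeds $3$ at $a=1$ and is below $3$ at $a=3/2$. Fix $a\in(1,3/2)$ with
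$$\frac{1-c}{1-p}+\frac c\tau=3.\tag{10}$$

Offer each item at price $p$ and the bundle at price $p+\tau$. The incumbent receives the remaining items, so $A_2=I$.

The only triple ties occur at the interior points $(p,\tau)$ and $(\tau,p)$. The edges form the triangles $\{\emptyset,1,12\}$ and $\{\emptyset,2,12\}$, which share an edge. Thus (M1) and (M3) hold.

We write $\phi=(c,c)+\zeta$ and define $\zeta$ symmetrically in the two items. Note that $\sigma=3-\operatorname{div}\zeta$.

*The cell of item 1.* On $[p,1]\times[0,\tau]$, let
$$\zeta=\Big(\frac{(1-c)(v_1-p)}{1-p},\ \frac{c(v_2-\tau)}{\tau}\Big).$$
Its divergence is $3$ by (10).

*The null cell.* With $l(s)=\min\{p,\,p+\tau-s\}$, let
$$\zeta=c\,\Big(\frac{v_1}{l(v_2)}-1,\ \frac{v_2}{l(v_1)}-1\Big).$$
Here $l(v_1),l(v_2)\in[\tau,p]$, and their sum is at least $p+\tau$. Hence $\operatorname{div}\zeta\le c/\tau+c/p\le3$, by (10) and $c<p$.

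*The bundle cell.* Put $t_j=3(1-v_j)/(1-c)$. The cell becomes the pentagon $0\le t_j\le\bar a$, $t_1+t_2\le a+\bar a$. Let $\zeta_j=(1-c)(1-Z_j(t))$, so that we need $\operatorname{div}Z=1$.

By the intermediate value theorem, choose $s\in(0,2)$ with $1/a+(1-s/2)/(\bar a-s)=1$. On the half $t_1\le t_2$, prescribe these values:

| Node | Position | $Z$ |
|---|---|---|
| $P_0$ | $(0,0)$ | $(0,0)$ |
| $P_1$ | $(0,s)$ | $(0,s/2)$ |
| $P_2$ | $(r,r)$ | $(r/2,r/2)$ |
| $P_3$ | $(0,\bar a)$ | $(0,1)$ |
| $P_4$ | $(a,\bar a)$ | $(1,1)$ |
| $P_5$ | $(1+r/2,\,1+r/2)$ | $(1,1)$ |

Interpolate linearly on the triangles $P_0P_1P_2$, $P_1P_3P_4$, $P_2P_4P_5$ and $P_1P_2P_4$. On the first three, the divergence is $1$ by direct computation. The outward flux of $Z$ from the half-pentagon is $\bar a$, which equals its area by (9). So the divergence is also $1$ on the fourth triangle.

The definitions agree on common boundaries, so $\zeta$ is Lipschitz. Moreover $\zeta_j=-c$ at $v_j=0$, and $\zeta_j=1-c$ at $v_j=1$. This proves (M2)(a).

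For (M2)(b), it suffices that $\zeta_j\ge\kappa\operatorname{gap}$ when the entrant receives item $j$, and $\zeta_j\le-\kappa\operatorname{gap}$ otherwise. On the null and single-item cells, this follows from the formulas.

On the bundle cell, both coordinates of $\zeta$ are positive at $P_0,P_1,P_2$ and nonnegative at the other nodes. In each triangle, those other nodes, if any, span a face on which the gap vanishes. Since the gap is Lipschitz, it is at most a constant times the barycentric weight on $P_0,P_1,P_2$. The bound follows.

Finally, leaving an item unsold loses $c>0$ in $\Psi$. On $\partial V$, a coordinate of $\zeta$ vanishes only at $(p,0)$, $(0,p)$, $(1,\tau)$ and $(\tau,1)$. At each of these points exactly one coordinate vanishes, and it corresponds to the two tied options. This proves (M2)(c). ∎
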